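# Confluent Propositional Constraint Handling Rules with Disjunction: Expressiveness and Decidability of Operational Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint Handling Rules with Disjunction (CHR$^\vee$) combines committed choice with search. Its propositional fragment, with nullary constraints and no built-ins except $\top$ and $\bot$, already simulates counter machines. We ask how much of this power remains in programs that are confluent, but not necessarily terminating, under the equivalence-based semantics of Betz and Frühwirth.

We show that the sets of inputs on which confluent propositional programs have an answer are exactly the complements of the sets accepted by vector addition systems with states. For these programs, existence of an answer is Ackermann-complete.

Their operational equivalence is decidable and Ackermann-hard with respect to answers, and EXPSPACE-complete with respect to data-sufficient answers. Equivalence of their linear-logic readings is undecidable. The algorithms take confluence as a promise, since confluence itself is undecidable in this fragment.

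## 1. Introduction

Confluence is the usual requirement on a well-behaved committed-choice program. It ensures that the result of a query does not depend on the order in which rules are applied. One would not expect it to cost computational power, since deterministic machines are already universal.

*CHR with Disjunction* (CHR$^\vee$) has two kinds of non-determinism. The choice of a rule is committed, whereas a disjunction in a rule body creates branches that are all kept. Betz and Frühwirth [2010] give the language an operational semantics on equivalence classes of configurations and a declarative semantics in linear logic. They define confluence and several operational equivalences. For programs that are confluent and *analytic*, they prove that logical equivalence implies equality of data-sufficient answers.

The two semantics differ in one detail. Additive disjunction in linear logic is idempotent, but a configuration remembers how often each state occurs in it. In a confluent program, the number of states in the answer is therefore an invariant of the computation.

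In this article we ask what confluent *propositional* CHR$^\vee$ programs can compute. Without confluence, disjunction simulates zero tests [Lincoln et al. 1992]. We use the invariant above to show that no confluent simulation exists: confluent programs accept exactly the complements of the sets accepted by vector addition systems with states (Theorem 4.7). We obtain the following results for propositional programs. None assumes termination.

| Problem | Arbitrary programs | Confluent programs |
|---|---|---|
| Existence of a data-sufficient answer | undecidable | EXPSPACE-complete |
| Existence of an answer | undecidable | Ackermann-complete |
| Same data-sufficient answers on all states | undecidable | EXPSPACE-complete |
| Same answers on all states | undecidable | decidable, Ackermann-hard |
| Logical equivalence | undecidable | undecidable |

The established decision procedure for operational equivalence in CHR requires both confluence and termination [Abdennadher and Frühwirth 1999]. In the propositional case we remove termination and admit disjunction.

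Sections 2 and 3 introduce propositional CHR$^\vee$ and the facts we need about vector addition systems. Section 4 proves the characterization, and Section 5 describes data-sufficient answers. Section 6 derives the results in the table. Section 7 covers related work, and Section 8 concludes.

## 2. Propositional CHR with Disjunction

This section specializes the definitions of Betz and Frühwirth [2010, Sects. 5 and 6] to the propositional case.

### 2.1 Syntax and Operational Semantics

Fix a finite set $X$ of nullary user-defined constraints, called *atoms*. The only built-in constraints are $\top$ and $\bot$, and all guards are $\top$. We use the semantics $\omega_e^\vee$, which has no propagation history.

Write $\wedge,\vee,\top,\bot$ as $\cdot,+,1,0$. Equivalence of configurations then amounts to the laws of commutative semirings. Hence the classes of configurations are the polynomials in $\mathbb N[X]$, and the classes of consistent states without disjunction are the monomials. We identify the set $M$ of monomials with $\mathbb N^X$, ordered by divisibility. A rule $H_1\setminus H_2\Leftrightarrow B$ has head $H_1H_2$ and body $H_1B$.

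**Definition 2.1 (Program).** A *program* is a finite set of rules
$$m\to m_1+\dots+m_k\qquad(k\ge0),$$
where $m,m_1,\dots,m_k$ are monomials and $m\neq1$. Its transitions are
$$f+um\ \mapsto\ f+um_1+\dots+um_k\qquad(f\in\mathbb N[X],\ u\in M).$$
We call $um_1,\dots,um_k$ the *branches* of this application of the rule to $um$.

For complexity statements, bodies are given as sums of monomials and all numbers are unary. The next lemma holds because a transition rewrites a single monomial.

**Lemma 2.2 (Decomposition).**

1. *$f+f'\mapsto^*h$ if and only if $h=g+g'$ with $f\mapsto^*g$ and $f'\mapsto^*g'$. The lengths of the derivations add up.*
2. *If $f\mapsto^*g$, then $uf\mapsto^*ug$ for every monomial $u$.*

A derivation $w\mapsto^*g$ from a monomial can thus be drawn as a finite tree. The children of a rewritten node are its branches, and the nodes that are not rewritten sum to $g$.

### 2.2 Observables and Logical Reading

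**Definition 2.3 (Answers and Equivalence).** An *answer* of $f$ is an irreducible $g$ with $f\mapsto^*g$. It is *data-sufficient* if it is a constant $k\in\mathbb N$, including the failed configuration $0$. Two programs over $X$ are *$\mathcal A$-equivalent* if every state has the same answers in both. They are *$\mathcal S$-equivalent* if every state has the same data-sufficient answers in both.

By Lemma 2.2, it suffices to compare programs on monomials. For a given program, we write:

- $I$ for the set of irreducible monomials;
- $F$ for the set of *failing* monomials, that is, those with $w\mapsto^*0$;
- $W$ for the set of monomials that have an answer.

The set $F$ is upward closed, and $I\cup F\subseteq W$. A polynomial has an answer if and only if all its monomials lie in $W$.

The linear-logic reading $(\cdot)^L$ turns products into $\otimes$, sums into $\oplus$, and a rule $m\to p$ into $!(m^L\multimap p^L)$. Two programs are *logically equivalent* if their readings entail each other. The soundness and completeness theorem of Betz and Frühwirth [2010, Sect. 5.3] takes the following form.

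**Theorem 2.4 (Betz and Frühwirth).** *$P^L\vdash f^L\multimap g^L$ if and only if $f\mapsto^*h$ for some $h$ all of whose monomials occur in $g$.*

### 2.3 Confluence

A program is *confluent* if any two reducts of a configuration have a common reduct. By Lemma 2.2, it suffices to check this for reducts of monomials.

**Lemma 2.5 (Counting).** *Let $P$ be confluent.*

1. *Every $f$ has at most one answer. If $f\mapsto^*g$, then $f$ and $g$ have the same answer or both have none.*
2. *For $w\in W$, let $c(w)$ be the sum of the coefficients of its answer, so that $c(w)=0$ exactly when $w\in F$. If a rule is applied to $um\in W$, then all branches lie in $W$, and*
$$c(um)=c(um_1)+\dots+c(um_k).$$

*In particular, all branches of a failing monomial fail.*

*Proof.* An answer of $f$ is irreducible and joinable with every reduct of $f$. Hence every reduct of $f$ reduces to it. This gives (1), and (2) follows with Lemma 2.2. ∎

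**Example 2.6.** Consider the program
$$a\to a+b,\qquad bz\to0,\qquad az\to z.$$
Only the first rule applies to monomials without $z$. Every reduct of a multiple of $bz$ reduces to $0$. For $k\geq1$, every reduct of $a^iz^k$ reduces to $z^k$. The program is confluent but not terminating. The state $a$ has no answer, while $1$ and $az$ do. So $W$ is neither upward nor downward closed.

Analyticness, the other hypothesis of Betz and Frühwirth, excludes disjunction in this fragment. It forbids a consistent state to occur twice in a configuration derived from a monomial. But a rule $m\to p$ gives $m^2\mapsto^*p^2$, and if $p$ has two summands $m_1,m_2$, then $m_1m_2$ occurs at least twice in $p^2$. We therefore assume confluence only.

## 3. Vector Addition Systems

This section collects the results on vector addition systems that we use.

A *vector addition system with states* (VASS) has finitely many states, among them $q_{\rm in}$ and $q_{\rm out}$, and finitely many transitions $(q,\mathbf z,q')$ with $\mathbf z\in\mathbb Z^d$. Such a transition leads from $q(\mathbf n)$ to $q'(\mathbf n+\mathbf z)$, provided both vectors lie in $\mathbb N^d$. A *Petri net* is a finite set of pairs $(a,b)$ of monomials, with steps from $ua$ to $ub$.

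**Definition 3.1 (VASS Set).** A VASS $V$ whose first $k$ counters are designated as inputs accepts
$$L(V)=\{\mathbf n\in\mathbb N^k : q_{\rm in}(\mathbf n,\mathbf 0)\to^*q_{\rm out}(\mathbf 0)\}.$$
Sets of this form are *VASS sets*. They are also known as VASS sections.

Let $A_0(x)=x+1$ and $A_{j+1}(x)=A_j^{\,x+1}(1)$, where the exponent denotes iteration. Let $|\mathbf n|$ be the sum of the entries of $\mathbf n$. Ackermann-hardness refers to primitive recursive reductions.

**Theorem 3.2 (Known Results).**

1. *Presburger-definable sets and reachability relations of Petri nets are VASS sets. VASS sets are closed under finite union, intersection, product and projection. All these constructions are primitive recursive.*
2. *Deciding $\mathbf n\in L(V)$ is Ackermann-complete, and is hard already for $k=0$* [Leroux and Schmitz 2019; Czerwiński and Orlikowski 2021; Leroux 2021].
3. *From $V$ one can compute, primitive recursively, a number $j$ such that every $\mathbf n\in L(V)$ has an accepting run of length at most $A_j(|\mathbf n|)$* [Leroux and Schmitz 2019; see also Fu et al. 2024, Lemma 6.2].
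4. *The mutual reachability relation of a Petri net has a Presburger definition that can be computed primitive recursively* [Leroux 2022].
5. *It is decidable whether a given Presburger-definable set is contained in a given VASS set* [Hauschildt 1990; Guttenberg et al. 2025, Theorem VIII.6].

Item 1 is standard. For an intersection, for instance, the two systems run in succession on separate copies of the input. Copying is exact because all counters must finally be zero. In item 3, the size of $V$ has been absorbed into the index $j$.

## 4. The Answers of Confluent Programs

We first bound derivations that end in failure. We then show that the states without an answer form a VASS set, and finally that every VASS set arises in this way.

### 4.1 Failure

A *failure tree* is the tree of a derivation $w\mapsto^*0$. Its height is the largest number of nodes on a path from the root. Let $d=|X|$, let $\rho\ge1$ bound all exponents in the program, and put $B=(2\rho)^{(d+1)!}$. The *truncation* $\tau(w)$ lowers every exponent of $w$ that exceeds $B$ to $B$.

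The following lemma does not need confluence. It is the argument of Rackoff [1978], which Courtois and Schmitz [2014] extended to alternating systems.

**Lemma 4.1 (Truncation).** *Every $w\in F$ has a failure tree of height at most $B/\rho$. Moreover, $w\in F$ if and only if $\tau(w)\in F$, and the least heights of their failure trees agree.*

*Proof.* For $Y\subseteq X$, obtain $P_Y$ by replacing all atoms outside $Y$ with $1$, allowing the head $1$. Put
$$\ell_0=1,\qquad \ell_i=(\rho\ell_{i-1})^i+\ell_{i-1}.$$
We show by induction on $i=|Y|$ that every monomial failing in $P_Y$ has a failure tree of height at most $\ell_i$. For $i=0$, any leaf of a failure tree is such a tree.

For $i>0$, take a failure tree in which no path repeats a label. On each path, consider the first node, if any, at which some atom $x$ has exponent at least $\rho\ell_{i-1}$. With $x$ deleted, its label fails in $P_{Y\setminus\{x\}}$, and so has a failure tree of height at most $\ell_{i-1}$. The same rules are applicable in $P_Y$, since each needs at most $\rho$ copies of $x$. Substitute the resulting tree at that node. The nodes on a path that are not replaced have distinct labels with all exponents below $\rho\ell_{i-1}$. So there are at most $(\rho\ell_{i-1})^i$ of them, which completes the induction.

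Since $2\rho\ell_i\le(2\rho\ell_{i-1})^{i+1}$, we have $\rho\ell_d\le B$. The rules of a failure tree for $w$ of height at most $B/\rho$ remain applicable from $\tau(w)$. Conversely, a failure tree for $\tau(w)$ can be multiplied by $w/\tau(w)$. ∎

Thus the minimal elements of $F$ can be computed primitive recursively, and they give a Presburger definition of $F$.

### 4.2 From Programs to Vector Addition Systems

Let $P$ be confluent. We identify two reasons why a state can lack an answer.

A *plain step* leads from $um$ to a branch $um_i$ such that all other branches of that rule application fail. In this case $um\mapsto^*um_i$.

For a fixed rule and index $i$, the admissible monomials $u$ form an upward closed set. This set is closed under $\tau$ by Lemma 4.1, because $\tau(um_j)$ divides $\tau(u)m_j$. The plain steps are therefore the steps of a Petri net, whose transitions are the pairs $(um,um_i)$ with $u$ admissible and $u=\tau(u)$.

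Let $\approx$ be the equivalence relation generated by plain steps. It is the mutual reachability relation of this net with all reverse transitions added. By Theorem 3.2(4), it is Presburger-definable. By Lemma 2.5, $\approx$-equivalent monomials have the same answer or none.

Write $v\rightsquigarrow v'$ if $v'$ is a branch of a rule application to $v$, or if there is a plain step from $v'$ to $v$. This too is the step relation of a Petri net, and $\approx$ is contained in $\rightsquigarrow^*$. Lemma 2.5 gives
$$v\in W\ \text{ and }\ v\rightsquigarrow^*v'\quad\Longrightarrow\quad v'\in W\ \text{ and }\ c(v')\le c(v).\tag{1}$$

**Definition 4.2 (Splitting, Stuck and Pumping Monomials).**

1. A monomial is *splitting* if some rule application to it has at least two branches, counted with multiplicity, outside $F$.
2. A monomial is *stuck* if no monomial in its $\approx$-class is irreducible, failing or splitting.
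3. A monomial is *pumping* if it has the form $um$ for a rule $m\to m_1+\dots+m_k$, and there are indices $i\ne j$ and a monomial $\delta$ such that
$$um_i\rightsquigarrow^*u\delta m\qquad\text{and}\qquad u\delta^nm_j\notin F\ \text{ for all }n\ge0.$$

In Example 2.6, $a$ is pumping with $\delta=1$. Applied to $az$, the same rule makes a plain step, because the branch $bz$ fails.

**Lemma 4.3 (States without an Answer).** *Let $P$ be confluent. Then $w\notin W$ if and only if $w\rightsquigarrow^*v$ for some stuck or pumping $v$.*

*Proof.* ($\Leftarrow$) By (1), it suffices to show that no element of $W$ is stuck or pumping.

We show that $v\in W$ is not stuck by induction on the length of a derivation of its answer. We may assume that $v$ is not irreducible, failing or splitting. The first transition then has exactly one branch outside $F$. That branch is $\approx$-equivalent to $v$ and has a shorter derivation of its answer. By induction it is not stuck, so neither is $v$.

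Suppose that $um\in W$ is pumping, and put $w_n=u\delta^nm$. Then
$$w_n\rightsquigarrow u\delta^nm_i\rightsquigarrow^*w_{n+1},$$
so all $w_n$ lie in $W$. By Lemma 2.5 and (1),
$$c(w_n)\ \ge\ c(u\delta^nm_i)+c(u\delta^nm_j)\ \ge\ c(w_{n+1})+1.$$
This is an infinite descent in $\mathbb N$, which is impossible.

($\Rightarrow$) Suppose that $w\notin W$ reaches no stuck monomial. We construct monomials
$$w=v_0\rightsquigarrow^*v_1\rightsquigarrow^*v_2\rightsquigarrow^*\cdots$$
outside $W$. The class of $v_t$ is disjoint from $W$, and hence from $I\cup F$. Since $v_t$ is not stuck, its class contains a monomial $u_tm$ at which a rule with head $m$ has two branches outside $F$. Some branch $u_tm_i$ lies outside $W$, for otherwise $u_tm$ would have an answer. Put $v_{t+1}=u_tm_i$, and choose $j\ne i$ with $u_tm_j\notin F$.

Choose $t_0<t_1<\cdots$ along which the rule and the indices $i,j$ are constant, and each exponent of $u_t$ is either constant or strictly increasing. Put $u=u_{t_0}$ and $\delta=u_{t_1}/u_{t_0}$. By construction, $um_i\rightsquigarrow^*u\delta m$.

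The atoms of $\delta$ are exactly those with increasing exponents. Hence every $u\delta^n$ divides some $u_{t_l}$. Since $u_{t_l}m_j\notin F$ and $F$ is upward closed, $u\delta^nm_j\notin F$. So $um$ is pumping, and $w\rightsquigarrow^*um$. ∎

**Proposition 4.4.** *For a confluent program, $M\setminus W$ is a VASS set. A VASS for it can be computed primitive recursively.*

*Proof.* The sets $I$ and $F$, the set of splitting monomials and the relation $\approx$ are Presburger-definable. So the set of stuck monomials is as well.

The condition "$u\delta^nm_j\notin F$ for all $n$" is Presburger-definable in $u$ and $\delta$. It says that for every minimal $v\in F$, some atom is absent from $\delta$ and has a smaller exponent in $um_j$ than in $v$.

Lemma 4.3 therefore defines $M\setminus W$ from Presburger formulas and $\rightsquigarrow^*$ by conjunction, disjunction and existential quantification. All ingredients are computed primitive recursively, and Theorem 3.2(1) applies. ∎

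### 4.3 From Vector Addition Systems to Programs

For the converse, we use disjunction to explore all runs of a VASS. We first make the number of runs finite, using a weak computer for $A_j$ in the manner of Mayr and Meyer [1981].

**Lemma 4.5 (Removing Infinite Runs).** *From a VASS $V$ one can compute, primitive recursively, a VASS $V'$ with $L(V')=L(V)$ that has no infinite run from any configuration.*

*Proof.* Take $j$ from Theorem 3.2(3), and add counters $b,y_1,\dots,y_j$. Below, **loop** repeats its body any number of times. Let $G_0$ increment $b$, and let $G_{i+1}$ be

> **loop** (decrement $b$; increment $y_{i+1}$);
> increment $b$; increment $y_{i+1}$;
> **loop** (decrement $y_{i+1}$; $G_i$).

Since $G_i$ does not touch $y_{i+1}$, induction shows that no $G_i$ has an infinite run. Induction also shows that $G_i$ has a run from $b=x$ to $b=A_i(x)$ that begins and ends with $y_1=\dots=y_i=0$.

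The VASS $V'$ works in four phases:

1. In loops, it moves its input to fresh counters, incrementing $b$ for each unit moved.
2. It runs $G_j$.
3. It runs $V$ on the moved input, decrementing $b$ at every transition.
4. From the final state of $V$, it enters a new final state with a loop that decrements $b$.

No phase has an infinite run. An accepting run must move the whole input in phase 1, because the input counters are not touched later. Hence $L(V')\subseteq L(V)$. Conversely, phase 2 can supply $b=A_j(|\mathbf n|)$, which suffices for every $\mathbf n\in L(V)$. ∎

Now let $V$ be a VASS without infinite runs. The program $P_V$ has an atom $x_i$ for each counter. Its *control atoms* are the states of $V$, the transitions of $V$, and two atoms $e,e'$. Write $\mathbf z=\mathbf z^+-\mathbf z^-$ for the decomposition into positive and negative parts. The rules are:

$$
\begin{array}{ll}
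q\to\sum_{t\text{ leaves }q}t &\text{for states }q\ne q_{\rm out},\\[2pt]
q_{\rm out}\to e+\sum_{t\text{ leaves }q_{\rm out}}t,&\\[2pt]
t\,x^{\mathbf z^-}\to q'x^{\mathbf z^+}&\text{for transitions }t=(q,\mathbf z,q'),\\[2pt]
e\to e,\quad ex_i\to e',\quad e'x_i\to e'&\text{for all counters }x_i,\\[2pt]
aa'\to0&\text{for all control atoms }a,a',\text{ possibly equal.}
\end{array}
$$

**Lemma 4.6 (Exploring All Runs).** *$P_V$ is confluent. The state $q\,x^{\mathbf n}$ has no answer if and only if $q(\mathbf n)\to^*q_{\rm out}(\mathbf 0)$.*

*Proof.* We verify the Z-property of Dehornoy and van Oostrom [van Oostrom 2021]. Define $\varphi$ on monomials as follows, and extend it additively.

- If $w$ has at least two control atoms, counted with multiplicity, put $\varphi(w)=0$.
- If $w=eu$ or $w=e'u$ for a counter monomial $u\neq1$, put $\varphi(w)=e'$.
- Otherwise at most one rule applies to $w$. Let $\varphi(w)$ be the result of applying it, or $w$ if there is none.

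Clearly $f\mapsto^*\varphi(f)$ for all $f$. For a transition $w\mapsto g$, we have $\varphi(g)=\varphi(w)$ in the first two cases and $g=\varphi(w)$ in the third. It follows that
$$f\mapsto g\quad\Longrightarrow\quad g\mapsto^*\varphi(f)\mapsto^*\varphi(g).$$
By induction on $n$, a configuration reached from $f$ in $n$ transitions reduces to $\varphi^n(f)$. Since $\varphi^n(f)\mapsto^*\varphi^{n+1}(f)$, the program is confluent.

By König's lemma, the tree of runs from $q(\mathbf n)$ is finite. The first three lines of rules unfold this tree. The result is a sum of irreducible monomials $tu$, for blocked transitions, and of one monomial $e\,x^{\mathbf n'}$ for each run to $q_{\rm out}(\mathbf n')$. The latter monomial has the answer $e'$ if $\mathbf n'\neq\mathbf 0$, and has no answer if $\mathbf n'=\mathbf 0$. The claim follows from Lemma 2.5(1). ∎

A program with distinguished atoms $s,x_1,\dots,x_k$ *accepts* the set of all $\mathbf n\in\mathbb N^k$ for which $s\,x^{\mathbf n}$ has an answer.

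**Theorem 4.7 (Expressiveness).** *A set $L\subseteq\mathbb N^k$ is accepted by a confluent propositional CHR$^\vee$ program if and only if $\mathbb N^k\setminus L$ is a VASS set. Both translations are primitive recursive.*

*Proof.* One direction follows from Proposition 4.4 and Theorem 3.2(1). The other follows from Lemmas 4.5 and 4.6, with $s=q_{\rm in}$. ∎

**Example 4.8.** The weak doubling construction of Hopcroft and Pansiot [1979] shows that $\{(a,b):b\le2^a\}$ is a VASS set. Hence a confluent program accepts $\{(a,b):b>2^a\}$, which is not Presburger-definable.

## 5. Data-Sufficient Answers

Data-sufficient answers have a simpler structure. We treat the answer $0$ first and the positive constants afterwards.

### 5.1 Failure under Confluence

**Lemma 5.1 (Deciding Failure).** *For confluent programs, membership in $F$ is decidable in exponential space.*

*Proof.* Let $\Gamma$ be the graph on the monomials with all exponents at most $B$. It has an edge from $v$ to $\tau(v')$ whenever $v'$ is a branch of a rule application to $v$. By Lemmas 2.5 and 4.1, no edge leaves $F$.

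Call a strongly connected component $K$ a *trap* if every rule application to a vertex of $K$ has a branch whose truncation lies in $K$. We claim that a vertex lies outside $F$ if and only if it reaches a trap.

Suppose that a trap contains a failing vertex. Choose one whose failure tree has least height. Some branch at the root has its truncation in the trap. By Lemma 4.1, this truncation has a lower failure tree, a contradiction. So traps are disjoint from $F$, and no vertex of $F$ reaches a trap.

Conversely, let $v\notin F$. Among the vertices outside $F$ that are reachable from $v$, choose $v_0$ with an inclusion-minimal set of reachable vertices. Let $K$ be its component. By minimality, $K$ contains every vertex outside $F$ that is reachable from $v_0$. Every vertex of $K$ reaches $v_0$ and thus lies outside $F$. So every rule application to a vertex of $K$ has a branch outside $F$, and the truncation of that branch lies in $K$. Hence $K$ is a trap.

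Vertices have binary codes of exponential length. By Savitch's theorem, reachability in $\Gamma$ is decidable in exponential space. The claim expresses membership in $F$ with a fixed number of quantifiers over vertices, rules and branches, together with reachability tests. Apply this to $\tau(w)$. ∎

### 5.2 The Group of Successful States

Let $P$ be confluent. Let $D$ be the set of monomials whose answer is a positive constant, which is then $c(w)$. For $G\subseteq M$, let $\langle G\rangle$ be the subgroup that $G$ generates among the monomials with integer exponents.

**Lemma 5.2 (Cancellation).**

1. *If $G\subseteq D$, then $\langle G\rangle\cap M\subseteq D$. The function $c$ extends from $D$ to a homomorphism $\langle D\rangle\to\mathbb Q_{>0}$.*
2. *If $u$ divides an element of $D$, then $uv\in F$ if and only if $v\in F$.*

*Proof.* For $w\in D$ and $v\in M$, we have $wv\mapsto^*c(w)\,v$. By Lemmas 2.2 and 2.5, $wv\in D$ if and only if $v\in D$, and in that case $c(wv)=c(w)c(v)$. This proves (1). Likewise $wv\in F$ if and only if $v\in F$. Since $F$ is upward closed, (2) follows. ∎

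**Proposition 5.3 (Generators).** *For a confluent program, $D=\langle G\rangle\cap M$ for a set $G\subseteq D$ with at most one element per rule. Given which body monomials lie in $F$, one can compute $G$ in polynomial time and the values of $c$ on $G$ in exponential time.*

*Proof.* Delete the failing monomials from every body, and discard the rules whose body is then $0$. Call the results *reduced rules*. Each reduced rule $m\to m_1+\dots+m_k$ has $k\ge1$ and satisfies $m\mapsto^*m_1+\dots+m_k$ in $P$.

Start with $G=\emptyset$ and repeat the following step as long as possible:

> Choose an unused reduced rule and a monomial $u$ with $um_1,\dots,um_k\in\langle G\rangle$. Add $um$ to $G$ and mark the rule as used.

By Lemma 5.2(1), this preserves $G\subseteq D$, and $c(um)=\sum_ic(um_i)$.

Let $G$ be the final set. We show that every $w\in D$ lies in $\langle G\rangle$, by induction on the length of a derivation of its answer. For length zero, $w=1$.

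Otherwise, let the first transition apply a rule of $P$ to $w=um$. Each branch lies in $F$ or in $D$, and at least one lies in $D$. The branches in $D$ lie in $\langle G\rangle$ by induction. As $u$ divides an element of $D$, Lemma 5.2(2) shows that the failing branches come exactly from the deleted body monomials. So the corresponding reduced rule has all its branches at $um$ in $\langle G\rangle$. It must therefore have been used, with some monomial $u_0$. Then
$$w=\frac{um_1}{u_0m_1}\cdot u_0m\in\langle G\rangle.$$

It remains to bound the cost. Let $y$ be the product of the elements of $G$. A suitable $u$ exists if and only if every atom of $m_1$ occurs in $y$ and all quotients $m_i/m_1$ lie in $\langle G\rangle$. In that case we take $u=y^\rho/m_1$. After $t$ rounds, the exponents of $y$ are at most $(2\rho+1)^t$, so they have polynomially many bits.

Membership in $\langle G\rangle$ is a system of linear equations over $\mathbb Z$, which is solvable in polynomial time [Kannan and Bachem 1979]. A solution expresses $c(um_i)$ as a product of powers of known values, with exponents of polynomially many bits. Each round thus multiplies the bit length of the values by at most an exponential factor. There are only linearly many rounds, so the bit length stays exponential. ∎

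## 6. Application

We now derive the decision procedures, first for the observables of one program and then for the comparison of two. Section 6.3 shows their limits.

### 6.1 Deciding Observables

**Theorem 6.1 (Existence of Answers).** *Given a confluent propositional program and a monomial $w$:*

1. *Deciding whether $w$ has an answer is Ackermann-complete.*
2. *Deciding whether $w$ has a data-sufficient answer is EXPSPACE-complete. It takes polynomial time if no rule has the body $0$.*

*Proof.* (1) The upper bound follows from Proposition 4.4, and the lower bound from Theorem 4.7. Both use Theorem 3.2(2) and the closure of the class Ackermann under complement.

(2) The question is whether $w\in F\cup D$. Lemma 5.1 and Proposition 5.3 decide this in exponential space. If no body is $0$, then $F=\emptyset$, and Proposition 5.3 gives polynomial time.

For hardness we use coverability in commutative semigroups. Given finitely many equations between monomials, and monomials $u,v$, it asks whether $u$ is congruent to a multiple of $v$. This problem is EXPSPACE-complete [Mayr and Meyer 1982; Koppenhagen and Mayr 2000].

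Take a new atom $s$. For each equation $a=b$, take the rules $sa\to sb$ and $sb\to sa$. Add the rule $sv\to0$. Every nonzero reduct of a monomial reduces back to that monomial, so the program is confluent. Since $s$ persists in every nonzero reduct, $su$ has a data-sufficient answer exactly when it fails. This happens exactly when the coverability instance is positive. ∎

By Theorem 2.4, part 2 gives the complexity of the judgement $P^L\vdash w^L\multimap\mathbf 1$ for confluent $P$. Part 1 decides $P^L\vdash w^L\multimap g^L$ for every irreducible $g$: test whether $w$ has an answer, find it by search, and compare its monomials with those of $g$.

### 6.2 Deciding Operational Equivalence

Let $P_1,P_2$ be confluent, with subscripts on $I,F,W,D,c$ indicating the program. Write $P_1\sqsubseteq P_2$ if every monomial with a $P_1$-answer has the same answer in $P_2$. The programs are $\mathcal A$-equivalent exactly when this holds in both directions.

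Without termination, it is not enough to run the programs on the heads of their rules.

**Example 6.2.** Let
$$P_1=\{a\to b,\ b\to b,\ bz\to z\},\qquad P_2=\{a\to a,\ b\to b,\ bz\to z\}.$$
Both programs are confluent. They have the same irreducible states and the same answers on all heads. But $az$ has the answer $z$ in $P_1$ and no answer in $P_2$.

Each head must instead be tested in contexts in which it has an answer. For a head $m$ of $P_1$, put $U_m=\{u:um\in W_1\}$. A *test set* for $m$ is a finite set $E_m\subseteq U_m$ such that every element of $U_m$ is a multiple of an element of $E_m$.

**Lemma 6.3 (Criterion for $\sqsubseteq$).** *Let $P_1,P_2$ be confluent, and fix test sets for the heads of $P_1$. Then $P_1\sqsubseteq P_2$ if and only if:*

1. *$I_1\subseteq I_2$, and*
2. *for every rule $m\to p$ of $P_1$ and every $u\in E_m$, the configurations $um$ and $up$ have a common $P_2$-answer.*

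*Proof.* ($\Rightarrow$) An element of $I_1$ is its own $P_1$-answer, and hence is irreducible in $P_2$. For $u\in E_m$, the configurations $um$ and $up$ have a common $P_1$-answer. By Lemma 2.2, it is also a $P_2$-answer of both.

($\Leftarrow$) Let $w=f_0\mapsto\dots\mapsto f_n$ be a $P_1$-derivation of an answer. Each transition applies a rule $m\to p$ to a monomial in $W_1$. That monomial has the form $vum$ with $u\in E_m$. By condition 2 and Lemma 2.2, $f_i$ and $f_{i+1}$ are joinable in $P_2$. Since $P_2$ is confluent, so are $w$ and $f_n$. By condition 1, $f_n$ is irreducible in $P_2$, so it is the $P_2$-answer of $w$. ∎

**Theorem 6.4 ($\mathcal A$-Equivalence).** *$\mathcal A$-equivalence of confluent propositional CHR$^\vee$ programs is decidable and Ackermann-hard.*

*Proof.* We compute test sets in the manner of Valk and Jantzen [1985]. By Proposition 4.4 and Theorem 3.2(1), $M\setminus U_m$ is effectively a VASS set.

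Start with $E=\emptyset$, and let $C$ be the Presburger-definable set of monomials that are multiples of no element of $E$. Use Theorem 3.2(5) to decide whether $C\subseteq M\setminus U_m$. If so, $E$ is a test set. If not, find an element of $C\cap U_m$ by enumeration and membership tests, add it to $E$, and repeat. This terminates by Dickson's lemma.

Condition 1 of Lemma 6.3 says that every head of $P_2$ is a multiple of a head of $P_1$. For condition 2, use Theorem 6.1 to decide whether the two answers exist. If they do, find them by search and compare them. This proves decidability.

For hardness, we reduce from the question whether $L(V)=\mathbb N^k$. For $k=0$, this is Ackermann-hard by Theorem 3.2(2). By Lemma 4.5, we may assume that $V$ has no infinite run.

Add states $s,s'$ and transitions from $s$ to $s'$ and from $s'$ to $q_{\rm in}$, both with effect zero. At $s'$, add a decrementing loop for each non-input counter. The resulting VASS $V'$ has no infinite run. Moreover, $L(V)=\mathbb N^k$ if and only if $s(\mathbf n)\to^*q_{\rm out}(\mathbf 0)$ for every valuation $\mathbf n$ of all the counters.

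Let $P_1=P_{V'}$. Obtain $P_2$ by replacing the rule with head $s$ by $s\to s$. The confluence proof of Lemma 4.6 applies to both programs.

Monomials with at least two control atoms fail in both programs, and no transition of $V'$ enters $s$. So the answers can differ only on the monomials $s\,x^{\mathbf n}$. These have no answer in $P_2$. By Lemma 4.6, they all lack an answer in $P_1$ exactly when $L(V)=\mathbb N^k$. ∎

It matters that $\mathcal A$-equivalence compares the answers of all states. Whether two confluent programs *accept* the same set is undecidable, by Theorem 4.7 and the undecidability of equality of VASS sets [Hack 1976].

**Theorem 6.5 ($\mathcal S$-Equivalence).** *$\mathcal S$-equivalence of confluent propositional CHR$^\vee$ programs is EXPSPACE-complete.*

*Proof.* The programs are $\mathcal S$-equivalent exactly when $F_1=F_2$, $D_1=D_2$, and $c_1=c_2$ on $D_1$.

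Choose a common bound $\rho$ for both programs. By Lemma 4.1, it suffices to compare $F_1$ and $F_2$ on monomials with exponents at most $B$. The algorithm of Lemma 5.1 does this in exponential space.

Next compute $G_1,G_2$ by Proposition 5.3. Check that each is contained in the group generated by the other, and that $c_1,c_2$ agree on $G_1$. By Lemma 5.2(1), this decides the remaining two conditions. All values involved have exponential bit length.

For hardness, take the program from the proof of Theorem 6.1(2) and its extension by $su\to0$. The extension is confluent for the same reason. If $su$ fails in the original program, the two have the same relation $\mapsto^*$. Otherwise they differ on the data-sufficient answers of $su$. ∎

### 6.3 Undecidable Problems

We use the zero test of Lincoln et al. [1992]. Consider a deterministic machine with counters $x,y$, initial state $q_0$, and a final state $h$ without instructions. Assume that it clears both counters at the start and again before entering $h$. Whether such a machine halts is undecidable.

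Let $R$ contain the following rules, together with their counterparts for $y$:

- $q\to q'x$ for an instruction "increment $x$ and go to $q'$" at $q$;
- $qx\to q'$ and $q\to q''+z_x$ for an instruction "if $x>0$, decrement it and go to $q'$; otherwise go to $q''$" at $q$;
- $z_xy\to z_x$ and $z_x\to h$.

For a monomial $u$ in $x,y$, the state $z_xu$ reduces to $h$ exactly when $x$ does not divide $u$. A derivation tree with all leaves equal to $h$ therefore takes the zero branch of a test only when the counter is zero. It follows that, for every such $u$,
$$q_0u\mapsto_R^*k\,h\ \text{ for some }k\ge1\quad\Longleftrightarrow\quad\text{the machine halts}.\tag{2}$$

Below, the *control atoms* are the machine states, $z_x$, $z_y$, and the new atoms $r,s$ where they are used. The first proposition is a routine consequence of (2).

**Proposition 6.6 (Arbitrary Programs).** *For arbitrary propositional programs, existence of answers, existence of data-sufficient answers, $\mathcal A$-equivalence and $\mathcal S$-equivalence are undecidable.*

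*Proof.* Take new atoms $s,\gamma$. For all atoms $b$ and control atoms $a,a'$, extend $R$ by
$$h\to1,\quad b\to b,\quad aa'\to\gamma,\quad \gamma b\to\gamma,\quad \gamma\to\gamma+\gamma,\quad\gamma\to1,\quad\gamma\to0.$$
Call this program $P_1$, and let $P_2=P_1\cup\{s\to q_0\}$. All answers in either program are constants.

A monomial containing $\gamma$ or two control atoms has every constant as an answer in both programs. From the other monomials, $\gamma$ never arises and $s$ is never introduced. Thus the answers can differ only on $su$, with $u$ a monomial in $x,y$. This state has no $P_1$-answer. By (2), it has a $P_2$-answer exactly when the machine halts. ∎

**Theorem 6.7 (Logical Equivalence).** *Logical equivalence of confluent propositional CHR$^\vee$ programs is undecidable.*

*Proof.* Take a new atom $\gamma$. Let $P_1$ extend $R$ by $\gamma^2\to\gamma$, by $\gamma\to\gamma+\gamma$, and by $b\to\gamma$ for every other atom $b$. Let $P_2=P_1\cup\{q_0\to h\}$.

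In both programs, all bodies are nonzero and have no constant term. So every reduct of a monomial other than $1$ reduces to $k\gamma$ for all sufficiently large $k$. Both programs are therefore confluent.

They are logically equivalent exactly when $P_1^L\vdash q_0\multimap h$. By Theorem 2.4, this means that $q_0\mapsto^*kh$ in $P_1$ for some $k$, necessarily positive. If a node of the derivation tree contained $\gamma$, then so would a leaf below it. Hence such a derivation uses only $R$, and (2) applies. ∎

**Theorem 6.8 (Confluence).** *Confluence of propositional CHR$^\vee$ programs is undecidable.*

*Proof.* Take new control atoms $r,s$. For all control atoms $a\neq h$ and all atoms $b$, extend $R$ by
$$s\to h,\quad h\to h+h,\quad r\to q_0,\quad a\to r,\quad rb\to r,\quad hb\to r.$$
Every body is nonzero, and each of its monomials has exactly one control atom. Monomials without a control atom are irreducible. Every other monomial either equals $h$ or reduces to $r$.

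If the machine halts, then $r\mapsto^*kh$ for some $k\ge1$. So every reduct of a monomial with a control atom reduces to $kh$ for all sufficiently large $k$, and the program is confluent.

Conversely, suppose that the program is confluent. We have $s\mapsto h$ and $s\mapsto r$, and all reducts of $h$ have the form $kh$. Hence $r\mapsto^*kh$ for some $k\ge1$. Every label in this derivation tree has exactly one control atom.

Choose a node containing $r$ with no such node below it. Its child is $q_0u$ for a monomial $u$ in $x,y$. Below that child, only $R$ and $h\to h+h$ are used. Removing the applications of $h\to h+h$ gives a derivation as in (2), so the machine halts. ∎

## 7. Related Work

The semantics, observables and equivalences studied here are those of Betz and Frühwirth [2010]. Their criterion for $\mathcal S$-equivalence is a sufficient condition for first-order programs that are confluent and analytic. Theorem 6.5 is an exact decision procedure for propositional programs that are only confluent.

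The closest earlier decision procedure is that of Abdennadher and Frühwirth [1999], for terminating and confluent CHR programs without disjunction. It covers first-order programs and runs them on the minimal states to which their rules apply. Lemma 6.3 generalizes its propositional case: for terminating programs, one may take $E_m=\{1\}$. Haemmerlé [2011] studies observational equivalences that apply to non-terminating programs. Haemmerlé [2012] gives confluence criteria for non-terminating CHR.

Propositional CHR without disjunction corresponds to Petri nets [Betz 2007]. Its confluence problem is decidable [Verma et al. 2001], in contrast to Theorem 6.8. Gabbrielli et al. [2010] decide termination properties for two syntactic fragments of function-free CHR without disjunction.

Propositional CHR$^\vee$ is closely related to the and-branching counter machines of Lincoln et al. [1992], now called alternating VASS. Their reachability problem is undecidable. Failure corresponds to their state reachability problem, which is 2-EXPTIME-complete [Courtois and Schmitz 2014]. We know of no earlier study of these systems under confluence.

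Several of our tools have close precedents. Pumping monomials refine the self-covering runs of Karp and Miller [1969] by a condition on a sibling branch. The set of stuck monomials plays a role like that of the semilinear non-reachability cores of Jančar and Leroux [2022]. The pair $(\langle D\rangle,c)$ resembles the description of Laurent binomial ideals by a lattice and a character [Eisenbud and Sturmfels 1996].

## 8. Conclusion

We have determined the expressive power of confluent propositional CHR$^\vee$. Because configurations count their states, a confluent computation that has an answer cannot keep splitting off branches that do not fail. The absence of an answer is then witnessed by runs of a Petri net, and the accepted sets are exactly the complements of VASS sets.

For these programs, operational equivalence is decidable without a termination assumption, both for answers and for data-sufficient answers. Equivalence of their linear-logic readings remains undecidable.

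We have not proved an upper complexity bound for $\mathcal A$-equivalence. Our procedure would need a bound on the size of the test sets. It also remains open which fragments with variables and non-trivial built-in constraints admit similar results.
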